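# Bayesian Last Layer without Shared Covariance: Global Evidence Maximization and Consistent Rank Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate Bayesian Last Layer models usually tie the row covariance of the prior to the noise covariance. We remove this constraint and determine the global maximizers of the evidence over both covariances of the matrix-Normal prior, with the noise covariance known or unknown. They are computed from one singular value decomposition and fewer convex programs than there are outputs. Without any hyperprior or penalty, they estimate a nonzero rank of the regression matrix consistently. Neither the shared covariance model nor the matrix-variate ELBO has this property. We find the order of the error probability, the sharp boundary of consistency in growing dimension, and the factor by which the posterior understates the epistemic uncertainty.

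**Keywords:** Bayesian Last Layer, Kronecker covariance, Empirical Bayes, Reduced-rank regression, Uncertainty quantification.

## 1. Introduction

The subject of this paper is the heteroscedastic regression model
$$
y=A\phi(x)+\sigma(x)\varepsilon,\qquad \varepsilon\sim\mathcal N_{\rm vec}(0,U),\qquad A\sim\mathcal N(M,V,K), \tag{1}
$$
with output $y\in\mathbb R^p$, features $\phi(x)\in\mathbb R^d$ and noise scale $\sigma(x)>0$. The matrix-Normal prior means that $\operatorname{vec}A$ is Gaussian with mean $\operatorname{vec}M$ and covariance $K\otimes V$. When $\phi$ and $\sigma$ come from a neural network, (1) is a Bayesian Last Layer (BLL).

Wang, Kawasaki, Damblin and Daniel [2024] analyze this model under the *shared covariance* assumption $V=U$. They prove that maximizing the evidence in $(M,K)$ gives $K=0$, and one of their remedies is to hold $M$ fixed. They also write down the evidence for unrelated $U$ and $V$. Its covariance is a sum of two Kronecker products, and they turn to a matrix-variate evidence lower bound (ELBO) without studying its maximizers.

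We ask what the evidence selects when $M$ is fixed and $V$ is free as well as $K$. With shared covariance, the evidence keeps every singular value of the whitened data above a constant, so it keeps noise with a probability that does not vanish. A larger family of priors might be expected to overfit more. We show that, for large samples, it recovers the rank exactly. The two Kronecker factors make each retained singular value raise the threshold for the others, and this produces a threshold of order $\ln N$ for $N$ observations.

### 1.1 Backgrounds and Related Works

**One free covariance.** Empirical Bayes shrinkage of singular values goes back to Efron and Morris [1972]. When one Kronecker factor is proportional to the noise covariance, the likelihood is maximized by truncating eigenvalues [Anderson et al., 1986; Tipping and Bishop, 1999]. This covers the shared covariance BLL.

**Two free covariances.** Without additive noise, the existence and uniqueness of the Kronecker maximum likelihood estimator are well understood [Drton et al., 2021; Derksen and Makam, 2021]. With noise, the likelihood can be evaluated efficiently and is optimized by local methods [Stegle et al., 2011; Rakitsch et al., 2013]. The closest model is that of Sundin et al. [2015], who learn both factors by EM for low-rank reconstruction. They allow hyperpriors and general linear measurements, and point out that they have no guarantee of global optimality or of performance. Zhao et al. [2019] learn both factors for a network layer, with the joint density in place of the evidence. We know of no earlier global solution of the noisy two-factor problem.

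**Rank selection.** Consistent rank estimators in regression usually rely on an explicit penalty [Bunea et al., 2011; Drton and Plummer, 2017]. Nakajima et al. [2013, 2015] obtain a global solution and a rank recovery condition for variational Bayesian matrix factorization. They treat a variational bound for a bilinear prior, and at a given noise level their threshold depends only on the dimensions. We treat an exact evidence, whose thresholds interact. For the effect of the variational family on hyperparameter selection in linear regression, see also Harvey et al. [2026].

### 1.2 Contributions

Section 2 characterizes all global maximizers for known $U$. After whitening, $V$ and $K$ have the same nonzero spectrum up to scale, and their eigenvectors are singular vectors of the data. A gap in this spectrum reduces the remaining nonconvex problem to convex programs.

Section 3 studies the selected rank $\hat r$ when the true matrix differs from $M$ by a matrix of rank $r$, with $1\le r<\min(p,d)$. In fixed dimension,
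$$
\mathbb P(\hat r\ne r)\asymp N^{-r/2}(\ln N)^{(p+d-3r-4)/2}.
$$
In growing dimension we locate the boundary of consistency, including its constant. The posterior reports only a fraction $r/(p+d-r)$ of the squared error, and we give a correction that restores coverage. We also prove that replacing the evidence by the matrix-variate ELBO destroys consistency.

Section 4 extends the global solution and the error rate to unknown $U$. Proofs are collected in the appendices.

## 2. Model and Parameter Estimation

Let $Y$ and $\Phi$ have columns $y_i$ and $\phi(x_i)$, $i\le N$, and let $D=\operatorname{diag}[\sigma^2(x_i)]$. Throughout, $M,\phi,\sigma$ are fixed and $\Phi$ has rank $d$. We write $|\cdot|$ for the determinant of a matrix, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Table 1 lists the other symbols.

**Table 1.** Symbols.

| Symbol | Definition |
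|---|---|
| $q$ | $\min(p,d)$ |
| $G$ | $\Phi D^{-1}\Phi^\top$ |
| $\hat A_D$ | $YD^{-1}\Phi^\top G^{-1}$ |
| $R$ | $(Y-\hat A_D\Phi)D^{-1}(Y-\hat A_D\Phi)^\top$ |
| $T,\ Z$ | $(\hat A_D-M)G^{1/2},\quad U^{-1/2}T$ |
| $\Theta$ | $U^{-1/2}(A-M)G^{1/2}$ |
| $\bar V,\ \bar K$ | $U^{-1/2}VU^{-1/2},\quad G^{1/2}KG^{1/2}$ |
| $\Sigma$ | $\bar K\otimes\bar V$ |

### 2.1 Bayesian Regression

The columns of $D^{-1/2}\Phi^\top G^{-1/2}$ are orthonormal. Complete them to an orthogonal matrix and multiply $(Y-M\Phi)D^{-1/2}$ by it. The first $d$ columns of the product form $T$. The other $N-d$ are independent $\mathcal N_{\rm vec}(0,U)$ vectors with scatter matrix $R$. Hence
$$
Z=\Theta+\Xi,\qquad \operatorname{vec}\Theta\sim\mathcal N_{\rm vec}(0,\Sigma),
$$
where $\Xi$ has independent standard Gaussian entries. Up to an additive constant, minus twice the log-evidence is
$$
N\ln|U|+\operatorname{tr}(U^{-1}R)+\mathcal L(\Sigma), \tag{2}
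$$
where
$$
\mathcal L(\Sigma)=\ln|I+\Sigma|+(\operatorname{vec}Z)^\top(I+\Sigma)^{-1}\operatorname{vec}Z .
$$
We allow $V$ and $K$ to be positive semidefinite, which does not change the infimum. Only their product $\Sigma$ is identified. Until Section 4, $U\succ0$ is known.

### 2.2 Study of the evidential loss

An SVD of $Z$ is a representation $Z=\sum_{i\le q}s_iP_iQ_i^\top$ with $s_1\ge\dots\ge s_q\ge0$ and orthonormal families $(P_i)$, $(Q_i)$. For $t\in[0,\infty)^q$ define
$$
F(t)=\sum_{i,j=1}^q\ln(1+t_it_j)+\sum_{i=1}^q\frac{s_i^2}{1+t_i^2},
\qquad w_{ij}=\frac{t_it_j}{1+t_it_j},\qquad w_i=w_{ii}.
$$

**Theorem 1 (Joint minimization in $V$ and $K$).**

1. We have $\min\mathcal L=\min F$. The global minimizers of $\mathcal L$ are exactly the products $\bar K\otimes\bar V$ with
$$
\bar V=\sum_i t_iP_iP_i^\top,\qquad \bar K=\sum_i t_iQ_iQ_i^\top, \tag{3}
$$
for some SVD of $Z$ and some nonincreasing minimizer $t$ of $F$.
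2. Under (3), the posterior is the law of $\sum_{i,j}\xi_{ij}P_iQ_j^\top$, where the $\xi_{ij}$ are independent Gaussians with mean $\delta_{ij}w_is_i$ and variance $w_{ij}$. Its mean is $\hat\Theta=\sum_iw_is_iP_iQ_i^\top$.
3. The minimizing $\Sigma$ is unique for almost every $Z$.

The number $\hat r$ of positive $t_i$ is the *selected rank*. It is the rank of $\hat A-M$, where $\hat A=M+U^{1/2}\hat\Theta G^{-1/2}$ is the posterior mean of $A$.

**Remark.** If $M$ is also free, the minimum $\mathcal L=0$ is attained only at $Z=0$, $\Sigma=0$. The degeneracy found by Wang et al. [2024] therefore persists without shared covariance, which is why we fix $M$.

### 2.3 Optimization by convex programming

The function $F$ is not convex in general, either in $t$ or in $\ln t$. In logarithmic coordinates, negative curvature comes only from entries $t_i<1$. The next result shows that minimizers of rank at least two have no entry in $(0,1]$.

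**Theorem 2 (Spectral gap).** Let $t$ be a nonincreasing minimizer of $F$ with $k$ positive entries.

1. We have $k=0$ if and only if $s_1\le1$. If $k=1$, then $t_1^2=s_1^2-1$.
2. If $k\ge2$, then $t_k>1$, and $(\ln t_1,\dots,\ln t_k)$ is the unique solution of the strictly convex program
$$
\min_{a\in[0,\infty)^k}F(e^{a_1},\dots,e^{a_k},0,\dots,0). \tag{4}
$$

**Algorithm 1 (Global evidence maximization).**

1. Compute an SVD of $Z$.
2. Form the candidate $t=\big(\sqrt{(s_1^2-1)_+},0,\dots,0\big)$.
3. For $k=2,\dots,q$, obtain another candidate by solving (4).
4. Insert the candidate with the smallest value of $F$ into (3).

Since $F$ increases in $t_i$ for $t_i>s_i$, program (4) can be restricted to the box $[0,\ln(2+s_1)]^k$. The ellipsoid method then finds the global minimum within $\epsilon$ using a number of evaluations of $F$ and its gradient polynomial in $q$, $\ln(2+s_1)$ and $\ln(1/\epsilon)$.

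## 3. Rank Selection

### 3.1 Thresholds

With shared covariance, $\bar V=I$ and the classical minimizer is $\bar K=\sum_i(s_i^2/p-1)_+Q_iQ_i^\top$ [Anderson et al., 1986]. The threshold on $s_i^2$ is the constant $p$. With $V$ free, its role is played by
$$
\Lambda_k=\sum_{j\le k}\ln\frac{s_j^2}{k},\qquad \Lambda_0=0.
$$
Set $\psi(u)=u-1-\ln u$ for $u\ge1$, and $\psi(u)=0$ for $0\le u\le1$.

**Theorem 3 (Interacting thresholds).** For every $Z$ and every global minimizer, the following hold.

1. If $0\le n<\hat r$, then $s_{\hat r}^2>\Lambda_n$.
2. If $\hat r=k<q$, then $(k+1)\,\psi\big(s_{k+1}^2/(k+1)\big)\le\Lambda_k$.

Because $\psi(u)\sim u$ at infinity, both bounds place the threshold after $k$ strong directions near $\Lambda_k$. The reason is the Kronecker structure. A prior that gives variance to $P_jQ_j^\top$ and to a new direction $P_{k+1}Q_{k+1}^\top$ must also give variance to $P_jQ_{k+1}^\top$ and $P_{k+1}Q_j^\top$. The data vanish in these two directions, and the evidence penalizes the unused variance.

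### 3.2 Consistency

Now let the inputs be deterministic, and let the outputs follow (1) with a fixed matrix $A=A_0$. Suppose that $r=\operatorname{rank}(A_0-M)$ satisfies $1\le r<q$. For example, $M$ may be a last layer trained on another domain and $A_0-M$ a low-rank shift.

Let $\theta_1\ge\dots\ge\theta_r$ be the nonzero singular values of $\Theta_0=U^{-1/2}(A_0-M)G^{1/2}$, and put
$$
\lambda=\sum_{j\le r}\ln\frac{\theta_j^2}{r},\qquad \beta=\big(\sqrt{p-r}+\sqrt{d-r}\big)^2 .
$$

**Theorem 4 (Sharp boundary).** Consider a sequence of models, in which $p,d,r$ may vary, such that $\theta_r^2/(p+d)\to\infty$ and $\lambda/\theta_r^2\to0$.

1. If $\liminf\lambda/\beta>1$, then $\mathbb P(\hat r=r)\to1$.
2. If $\limsup\lambda/\beta<1$, then $\mathbb P(\hat r>r)\to1$.

When all $\theta_j^2$ are of order $N$, the boundary is $r\ln(N/r)\sim\beta$. In fixed dimension the first case applies, and more can be said.

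**Theorem 5 (Error probability).** Fix $p,d,U,M,A_0$, and suppose $G/N\to G_0\succ0$. Then, as $N\to\infty$,
$$
\mathbb P(\hat r\ne r)\asymp N^{-r/2}(\ln N)^{(p+d-3r-4)/2}, \tag{5}
$$
meaning that the ratio of the two sides is eventually between two positive constants.

In this setting $s_{r+1}$ converges in law to $\|\Xi_{22}\|$, where $\Xi_{22}$ is a standard Gaussian $(p-r)\times(d-r)$ matrix (Lemma 9). The shared covariance model therefore overestimates the rank with limiting probability $\mathbb P(\|\Xi_{22}\|^2>p)>0$.

The assumption $r\ge1$ is necessary. If $A_0=M$, Theorem 2 gives $\mathbb P(\hat r=0)=\mathbb P(\|\Xi\|\le1)$ for every $N$.

### 3.3 Quantification of uncertainties

By Theorem 1, the posterior lives on a space of dimension $\hat r^2$, whereas matrices of rank $r$ have $r(p+d-r)$ degrees of freedom. The posterior omits the uncertainty in the two singular subspaces. To measure the effect, define the epistemic uncertainty and the actual error on the training inputs:
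$$
\mathrm{Epi}=\sum_{i\le N}\frac{\operatorname{tr}\big(U^{-1}\operatorname{Var}[A\phi(x_i)\mid Y]\big)}{\sigma^2(x_i)},\qquad
\mathrm{Err}=\sum_{i\le N}\frac{\|U^{-1/2}(\hat A-A_0)\phi(x_i)\|^2}{\sigma^2(x_i)}.
$$

For a single prediction, fix $c\in\mathbb R^p\setminus\{0\}$ and $x_*$ with $\phi(x_*)\ne0$. Let $a$ and $b$ be the unit vectors along $U^{1/2}c$ and $G^{-1/2}\phi(x_*)$, and set
$$
\hat\alpha=\sum_{i\le\hat r}(a^\top P_i)^2,\qquad \hat\gamma=\sum_{i\le\hat r}(b^\top Q_i)^2 .
$$

**Proposition 6 (Missing epistemic uncertainty).** Under the assumptions of Theorem 5:

1. $\mathrm{Epi}\to r^2$ in probability, while $\mathrm{Err}\to\chi^2_{r(p+d-r)}$ in law.
2. $(\hat\alpha,\hat\gamma)$ converges in probability to a constant $(\alpha,\gamma)\in[0,1]^2$. If $\alpha\gamma>0$, then
$$
\frac{c^\top(\hat A-A_0)\phi(x_*)}{\sqrt{\operatorname{Var}[c^\top A\phi(x_*)\mid Y]}}
$$
converges in law to a centered Gaussian with variance $1/\alpha+1/\gamma-1$.

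When $\alpha\gamma>0$, multiplying the epistemic variance by $1/\hat\alpha+1/\hat\gamma-1$ thus gives asymptotically exact coverage. This factor is available in the same forward pass as the prediction.

### 3.4 Variational posterior

Suppose that $V$ and $K$ are instead learned by maximizing the ELBO over the prior and a matrix-Normal variational posterior. To include singular priors, write $\Theta=\bar V^{1/2}B\bar K^{1/2}$ with $B$ standard Gaussian, and give $B$ the variational law $\mathcal N(\tilde B,\tilde V,\tilde K)$. For nonsingular priors this is the family of Wang et al. [2024, Appendix C].

The variational mean is $\tilde\Theta=\bar V^{1/2}\tilde B\bar K^{1/2}$. Up to a constant, minus twice the ELBO is $\mathcal E=\|Z-\tilde\Theta\|_F^2+\|\tilde B\|_F^2+\Gamma$, where
$$
\Gamma=\operatorname{tr}(\bar V\tilde V)\operatorname{tr}(\bar K\tilde K)+\operatorname{tr}\tilde V\operatorname{tr}\tilde K-d\ln|\tilde V|-p\ln|\tilde K|-pd .
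$$
We have $\mathcal E\ge\mathcal L$, with equality when the variational posterior is exact.

**Proposition 7 (The ELBO has a bounded threshold).** For every $Z$, any choice of $(\bar V,\bar K,\tilde B,\tilde V,\tilde K)$ with $\mathcal E\le\inf\mathcal E+1$ satisfies $\|Z-\tilde\Theta\|_F^2\le5q^3$. Under the assumptions of Theorem 5, it follows that
$$
\liminf_{N\to\infty}\mathbb P(\operatorname{rank}\tilde\Theta>r)\ge\mathbb P(\|\Xi_{22}\|^2>5q^3)>0 .
$$

## 4. Extension to Unknown Noise Covariance

We now minimize (2) over $U\succ0$ as well. Assume $R\succ0$, which holds almost surely when $N\ge p+d$. Let $\ell_1\ge\dots\ge\ell_q$ be the $q$ largest eigenvalues of $T^\top R^{-1}T$. The numbers $\ell_i/(1+\ell_i)$ are the squared canonical correlations, weighted and uncentered, between $Y-M\Phi$ and $\Phi$. Define
$$
F_N(t)=\sum_{i,j=1}^q\ln(1+t_it_j)+N\sum_{i=1}^q\ln\Big(1+\frac{\ell_i}{1+t_i^2}\Big).
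$$

**Theorem 8 (Joint minimization: $U$ unknown).**

1. The minimum of (2) is $Np+N\ln|R/N|+\min F_N$. Up to changes that preserve $K\otimes V$, the global minimizers are exactly
$$
\begin{gathered}
\bar K=\sum_it_iQ_iQ_i^\top,\qquad U=\frac1N\big(R+T(I+\bar K)^{-1}T^\top\big),\\
V=\frac1N\sum_{i:\,t_i>0}t_i\Big(\frac1{\ell_i}+\frac1{1+t_i^2}\Big)TQ_iQ_i^\top T^\top .
\end{gathered} \tag{6}
$$
Here $t$ is a nonincreasing minimizer of $F_N$, and the $Q_i$ are orthonormal eigenvectors of $T^\top R^{-1}T$ for the $\ell_i$.
2. Let $\hat r$ be the number of positive $t_i$. Then $\hat r=0$ if and only if $(N-1)\ell_1\le1$. If $\hat r=1$, then $t_1^2=(N-1)\ell_1-1$. If $\hat r=k\ge2$, then $(\ln t_i)_{i\le k}$ is the unique solution of the strictly convex program
$$
\min F_N(e^{a_1},\dots,e^{a_k},0,\dots,0)\quad\text{subject to}\quad a_i\ge\tfrac14\ln(1+\ell_i).
$$
3. Under the assumptions of Theorem 5, this $\hat r$ also satisfies (5).

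Algorithm 1 therefore carries over. The posterior mean is $M+T\big(\sum_iw_iQ_iQ_i^\top\big)G^{-1/2}$. Like reduced-rank regression [Izenman, 1975] and the method of Breiman and Friedman [1997], it shrinks canonical variates.

## 5. Discussion and Conclusion

Without shared covariance, the evidence of the multivariate BLL can still be maximized globally over all three covariance matrices. Its maximizer estimates a nonzero rank consistently, because the Kronecker structure makes the threshold grow with the strength of the signal. The resulting posterior treats the estimated singular subspaces as known, and Proposition 6 corrects for this.

The results have the following limits.

- The features and noise scale are frozen, and $\Phi$ has full row rank. The statistical results do not cover features trained on the same outputs.
- The covariances are unstructured and have no hyperprior. A diagonal constraint breaks the rotation invariance used in Theorem 1.
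- When the $\theta_j^2$ are of order $N$, Theorem 4 shows that exact recovery needs a sample size exponential in $(p+d)/r$. For a wide layer and a small rank, $\hat r$ should be read as an upper estimate.
- For unknown $U$, consistency is proved only in fixed dimension.

## Appendix A. Some Matrix Analysis

We use the following standard facts, in which $s_i(X)$ denotes the ordered singular values of $X$.

**(F1)** Von Neumann's inequality states that $\operatorname{tr}(Z^\top X)\le\sum_is_i(Z)s_i(X)$. Equality holds if and only if $Z$ and $X$ have ordered SVDs with the same singular vectors [Lewis, 1995]. The inequality implies $\sum_i(s_i(Z)-s_i(X))^2\le\|Z-X\|_F^2$.

**(F2)** The singular values of a product are weakly log-majorized by the products of the singular values [Horn and Johnson, 1991, Section 3.3]. Since $\ln(1+e^{2u})$ is convex and increasing in $u$,
$$
\sum_i\ln\big(1+s_i(LBC)^2\big)\le\sum_i\ln\big(1+s_i(L)^2s_i(B)^2s_i(C)^2\big).
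$$

In the next three facts, $\Xi$ is a standard Gaussian $m\times n$ matrix.

**(F3)** $\mathbb P(\|\Xi\|>\sqrt m+\sqrt n+u)\le e^{-u^2/2}$ for $u\ge0$ [Davidson and Szarek, 2001].

**(F4)** $\|\Xi\|/(\sqrt m+\sqrt n)\to1$ in probability as $m+n\to\infty$. Geman [1980] proves this when $m/n$ has a limit in $(0,\infty)$. When the limit is $0$ or $\infty$, use (F3) and the norm of one row or column. The general case follows by taking subsequences.

**(F5)** For fixed $m,n$, we have $\mathbb P(\|\Xi\|^2>u)\asymp u^{(m+n-3)/2}e^{-u/2}$ as $u\to\infty$. Indeed, for $m\le n$ the ordered eigenvalues of $\Xi\Xi^\top$ have density proportional to $\prod_il_i^{(n-m-1)/2}e^{-l_i/2}\prod_{i<j}(l_i-l_j)$ [Muirhead, 1982, Section 3.2]. By monotone convergence, the density of $l_1$ is asymptotic to a positive multiple of $l_1^{(m+n-3)/2}e^{-l_1/2}$.

In the setting of Section 3.2, choose bases in which $\Theta_0$ is diagonal. Split $Z=\Theta_0+\Xi$ into blocks with upper left block of size $r\times r$.

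**Lemma 9.** If $\|\Xi\|\le\theta_r/4$, then $\big|s_{r+1}-\|\Xi_{22}\|\big|\le C\|\Xi\|^2/\theta_r$ for an absolute constant $C$.

*Proof.* The smallest singular value of $Z_{11}$ is at least $3\theta_r/4$. Set $\delta=4\|\Xi\|/(3\theta_r)\le1/3$ and $S=\Xi_{22}-\Xi_{21}Z_{11}^{-1}\Xi_{12}$. Then $\|S-\Xi_{22}\|\le\delta\|\Xi\|$ and $\|S\|\le\theta_r/3$. We have
$$
Z=\begin{pmatrix}I&0\\ \Xi_{21}Z_{11}^{-1}&I\end{pmatrix}
\begin{pmatrix}Z_{11}&0\\0&S\end{pmatrix}
\begin{pmatrix}I&Z_{11}^{-1}\Xi_{12}\\0&I\end{pmatrix}.
$$
The $(r+1)$-th singular value of the middle factor is $\|S\|$. The outer factors and their inverses have norm at most $1+\delta$. Hence $(1+\delta)^{-2}\|S\|\le s_{r+1}\le(1+\delta)^2\|S\|$, which gives the claim. ∎

## Appendix B. Proofs and Technical Details

### B.1 Theorem 1

For any $t\ge0$, the choice (3) makes $\operatorname{vec}(P_iQ_j^\top)$ an eigenvector of $\Sigma$ with eigenvalue $t_it_j$, and $\Sigma$ vanishes on the orthogonal complement of these vectors. This gives $\mathcal L=F(t)$ and statement 2. For statement 1, it suffices to show that a minimizer of $\mathcal L$ exists and that each has the form (3) with $t$ nonincreasing.

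We may normalize so that $\operatorname{tr}\bar V=\operatorname{tr}\bar K$. Then $\mathcal L\ge\ln(1+(\operatorname{tr}\bar V)^2)$, so a minimizer exists. The case $\Sigma=0$ corresponds to $t=0$. Let $\bar K\otimes\bar V\ne0$ be a minimizer.

*Balance equations.* We write the quadratic term as a ridge problem, as in Wipf and Nagarajan [2008], and apply a balancing argument familiar from deep linear networks [Arora et al., 2018]. For square matrices $L,C$ of sizes $p,d$ and a $p\times d$ matrix $B$, let
$$
J(L,B,C)=\|Z-LBC^\top\|_F^2+\|B\|_F^2+\ln|I+C^\top C\otimes L^\top L|.
$$
Then $\min_BJ=\mathcal L(CC^\top\otimes LL^\top)$. Thus $L=\bar V^{1/2}$, $C=\bar K^{1/2}$ and the corresponding optimal $B$ minimize $J$ globally.

For symmetric $H$, the path $(Le^{\epsilon H},e^{-\epsilon H}B,C)$ leaves $X=LBC^\top$ unchanged. The derivative of $J$ at $\epsilon=0$ is
$$
2\operatorname{tr}\big(H(g(\bar V)-BB^\top)\big),\qquad g(v)=\operatorname{tr}\big(v\bar K(I+v\bar K)^{-1}\big).
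$$
Hence $BB^\top=g(\bar V)$. The scalar function $g$ is strictly increasing, with $g(0)=0$. In the same way, $B^\top B=h(\bar K)$ for a function $h$ with these two properties.

Write $B=\sum_{i\le k}b_iP_i'Q_i'^\top$ with $b_1\ge\dots\ge b_k>0$ and orthonormal families. Inverting $g$ and $h$ gives
$$
\bar V=\sum_{i\le k}v_iP_i'P_i'^\top,\qquad \bar K=\sum_{i\le k}\kappa_iQ_i'Q_i'^\top,
$$
with $v$ and $\kappa$ positive and nonincreasing.

*Equality of spectra.* Put $t_i=\sqrt{v_i\kappa_i}$. Replacing both $v$ and $\kappa$ by $t$, with $B$ fixed, leaves $X=\sum_it_ib_iP_i'Q_i'^\top$ unchanged. Moreover,
$$
(1+v_i\kappa_j)(1+v_j\kappa_i)-(1+t_it_j)^2=\big(\sqrt{v_i\kappa_j}-\sqrt{v_j\kappa_i}\big)^2 .
$$
The replacement would therefore strictly decrease $J$ unless $v_i/\kappa_i$ is constant. After rescaling the two factors, we have $v=\kappa=t$.

*Alignment.* For orthogonal $O_1,O_2$, replacing $(L,C)$ by $(O_1L,O_2C)$ changes only the first term of $J$. So $X$ maximizes $\operatorname{tr}(Z^\top X)$ among matrices with its singular values. By (F1), $X=\sum_{i\le k}t_ib_iP_iQ_i^\top$ for some SVD of $Z$.

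Since $t$ and $b$ are positive and nonincreasing, $t_ib_i=t_jb_j$ implies $t_i=t_j$. Thus $\bar V=f(XX^\top)$ and $\bar K=f(X^\top X)$ for a function $f$ with $f(t_i^2b_i^2)=t_i$ and $f(0)=0$. This proves (3).

*Uniqueness.* With $z=\operatorname{vec}Z$, the function
$$
\|Z\|_F^2-\min\mathcal L=\max_\Sigma\big(z^\top\Sigma(I+\Sigma)^{-1}z-\ln|I+\Sigma|\big)
$$
is finite and convex in $Z$, and each minimizer of $\mathcal L$ supplies the subgradient $2\hat\Theta$. Almost every $Z$ is a point of differentiability with distinct positive singular values. At such a point $\hat\Theta$ is unique. It determines $w_i=P_i^\top\hat\Theta Q_i/s_i$, hence $t$ and $\Sigma$. ∎

### B.2 Theorem 2

Put $W_i=\sum_{j\le k}w_{ij}$. For $i\le k$, stationarity in $\ln t_i$ gives
$$
W_i=\frac{s_i^2w_i}{1+t_i^2}. \tag{7}
$$
Setting $t_i$ to zero cannot decrease $F$, so
$$
s_i^2w_i\ge\ln(1+t_i^2)+2\sum_{j\le k,\ j\ne i}\ln(1+t_it_j). \tag{8}
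$$
Let $\eta(u)=(1+u)\ln(1+u)/u$. We have $\eta(0+)=1$ and $\eta'(u)=(u-\ln(1+u))/u^2>0$. Also, $\ln(1+t_it_j)=\eta(t_it_j)w_{ij}$.

If $k\ge1$, then (8) gives $s_i^2\ge\eta(t_i^2)>1$ for all $i\le k$. Conversely, if $s_1>1$, a small positive $t_1$ improves on $t=0$. For $k=1$, (7) reads $1+t_1^2=s_1^2$.

Let $k\ge2$ and $u=t_k^2$. For $j\le k$ we have $t_kt_j\ge u$, so $W_k\ge kw_k$. By (7) and (8),
$$
(1+u)W_k\ge\eta(u)(2W_k-w_k)\ge(2-1/k)\,\eta(u)W_k .
$$
Therefore $u/\ln(1+u)\ge3/2>1/\ln2$. The left side is increasing in $u$, so $u>1$.

Each function $\ln(1+e^{a_i+a_j})$ is convex, and the sum of the terms with $i=j$ is strictly convex. The function $1/(1+e^{2a})$ is convex for $a\ge0$. So (4) is strictly convex. Its feasible set contains $(\ln t_i)_{i\le k}$, which must be its solution. ∎

### B.3 Theorem 3

Write $k=\hat r$.

*Statement 1.* The case $n=0$ follows from $s_k>1$. Otherwise $k\ge2$, and $t_j>1$ for all $j\le k$. By (7),
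$$
s_j^2=(t_j+1/t_j)^2W_j<k(1+t_j)^2\le4kt_j^2 . \tag{9}
$$
Hence $2\ln(1+t_kt_j)$ exceeds both $\ln(s_j^2/k)$ and $1$. Use the first bound for $j\le n$ and the second for $n<j<k$. Dividing (8) with $i=k$ by $w_k<1$ gives
$$
s_k^2>1+\sum_{j\le n}\ln\frac{s_j^2}{k}+(k-n-1)=\Lambda_n+k-n-n\ln\frac kn\ge\Lambda_n .
$$

*Statement 2.* The Cauchy–Schwarz inequality $(1+t_it_j)^2\le(1+t_i^2)(1+t_j^2)$ gives $w_{ij}\ge\sqrt{w_iw_j}$. For $k\ge1$, the arithmetic–geometric mean inequality then gives
$$
\prod_{i\le k}W_i\ge k^k\prod_{i,j\le k}w_{ij}^{1/k}\ge k^k\prod_{i\le k}w_i .
$$
With (7), this yields $\sum_{i\le k}\ln(1+t_i^2)\le\Lambda_k$, which also holds for $k=0$.

Changing $t_{k+1}$ from $0$ to $\tau\ge0$ cannot decrease $F$. Using Cauchy–Schwarz again,
$$
\frac{s_{k+1}^2\tau^2}{1+\tau^2}\le\ln(1+\tau^2)+2\sum_{i\le k}\ln(1+\tau t_i)\le(k+1)\ln(1+\tau^2)+\Lambda_k .
$$
The claim follows because $\sup_{\tau\ge0}\{u\tau^2/(1+\tau^2)-\ln(1+\tau^2)\}=\psi(u)$. ∎

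### B.4 Theorem 4

We first record the deterministic implication
$$
s_r^2\ge r\ \text{ and }\ \hat r<r\quad\Longrightarrow\quad s_r^2\le2\Lambda_r+4r. \tag{10}
$$
Indeed, $\psi(u)\ge u/2-1$, so Theorem 3 with $k=\hat r$ gives $s_r^2\le2\Lambda_k+2r$. For $k\ge1$ we have $\Lambda_k\le\Lambda_r+k\ln(r/k)\le\Lambda_r+r$, and $\Lambda_0\le\Lambda_r$.

The assumptions imply $\lambda/r\to\infty$. By (F3), $\|\Xi\|=O_P(\sqrt{p+d})=o_P(\theta_r)$. Weyl's inequality then gives $\max_{j\le r}|s_j/\theta_j-1|\to0$ in probability, and so $\Lambda_r=\lambda(1+o_P(1))$. Since $\lambda+r=o(\theta_r^2)$, (10) shows that $\mathbb P(\hat r<r)\to0$. Lemma 9 gives
$$
s_{r+1}=\|\Xi_{22}\|+o_P(\sqrt{p+d}),\qquad\text{where } p+d\le\beta+2r .
$$

In case 1, $p+d=O(\lambda)$ and $\lambda\to\infty$. By (F3), $s_{r+1}\le\sqrt\beta+o_P(\sqrt\lambda)$. Thus $s_{r+1}^2\le\Lambda_r$ with probability tending to one, and statement 1 of Theorem 3 excludes $\hat r>r$.

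In case 2, $\beta/r\to\infty$. By (F4), $s_{r+1}^2/\beta\to1$ in probability. Hence
$$
(r+1)\,\psi\big(s_{r+1}^2/(r+1)\big)=\beta(1+o_P(1)),
$$
which exceeds $\Lambda_r$ with probability tending to one. Statement 2 of Theorem 3 excludes $\hat r=r$. ∎

### B.5 Theorem 5

Let $\tau_N=r\ln N+(r+1)\ln\ln N$. Below, $N$ is large and constants do not depend on $N$. We work on the event $\|\Xi\|\le\ln N$. By (F3), its complement has probability smaller than every negative power of $N$. On this event, Weyl's inequality and Lemma 9 give, uniformly,
$$
s_j^2\asymp N\quad(j\le r),\qquad s_{r+1}^2=\|\Xi_{22}\|^2+o(1). \tag{11}
$$
Thus $\Lambda_r=r\ln N+O(1)$, and (10) gives $\hat r\ge r$.

Suppose $\hat r=r$. Statement 2 of Theorem 3 first gives $s_{r+1}^2=O(\ln N)$. Substituting this into the logarithm in $\psi$ gives $s_{r+1}^2\le\tau_N+C$.

Suppose $\hat r=k>r$. Statement 1 of Theorem 3 and (9) give $t_k^2\ge c\ln N$ and $t_j^2\ge cN$ for $j\le r$. By (8),
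$$
s_{r+1}^2\ge s_k^2\ge\ln t_k^2+\sum_{j\le r}\ln(t_k^2t_j^2)\ge\tau_N-C .
$$

Up to the negligible event, $\mathbb P(\hat r\ne r)$ therefore lies between $\mathbb P(\|\Xi_{22}\|^2>\tau_N+C+1)$ and $\mathbb P(\|\Xi_{22}\|^2>\tau_N-C-1)$. By (F5), both have order
$$
(\ln N)^{(p+d-2r-3)/2}\,N^{-r/2}(\ln N)^{-(r+1)/2},
$$
which is (5). ∎

### B.6 Proposition 6

We may assume $\hat r=r$ and (11). Theorem 2 (for $r=1$) and (9) (for $r\ge2$) give $t_i^2\ge c_0N$ for $i\le r$, with a constant $c_0>0$. Hence $w_{ij}=1-O(1/N)$ for $i,j\le r$. Thus $\hat\Theta$ differs by $O(N^{-1/2})$ from the best rank-$r$ approximation of $Z$.

Let $\Pi_1,\Pi_2$ be the projectors onto the column and row spaces of $\Theta_0$. They converge, because $\Theta_0/\sqrt N$ tends to a matrix of rank $r$. Near that limit, the nearest-point projection onto the manifold of rank-$r$ matrices is smooth. Its derivative at a point of the manifold is the orthogonal projection onto the tangent space. Expanding at $\Theta_0/\sqrt N$ gives
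$$
\hat\Theta-\Theta_0=\Xi-(I-\Pi_1)\Xi(I-\Pi_2)+o_P(1).
$$
The leading term is standard Gaussian on a space of dimension $r(p+d-r)$. Since $\mathrm{Err}=\|\hat\Theta-\Theta_0\|_F^2$ and $\mathrm{Epi}=\sum_{i,j}w_{ij}$, statement 1 follows.

The projectors onto the leading $r$ singular vectors of $Z/\sqrt N$ have the same limits as $\Pi_1,\Pi_2$. So $\alpha=\lim\|\Pi_1a\|^2$ and $\gamma=\lim\|\Pi_2b\|^2$. The quantity $c^\top(A-M)\phi(x_*)$ is a deterministic positive multiple of $a^\top\Theta b$, whose posterior variance is
$$
\sum_{i,j}w_{ij}(a^\top P_i)^2(b^\top Q_j)^2\to\alpha\gamma .
$$
By the expansion, $a^\top(\hat\Theta-\Theta_0)b$ is asymptotically centered Gaussian with variance $1-(1-\alpha)(1-\gamma)$. Dividing by $\alpha\gamma$ gives statement 2. ∎

### B.7 Proposition 7

The objective is symmetric under transposition, so assume $q=p\le d$. For $\bar V=I$ and $\bar K=Z^\top Z$, the exact posterior is matrix-Normal. Therefore
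$$
\inf\mathcal E\le q\sum_i\ln(1+s_i^2)+q. \tag{12}
$$

For a lower bound, work in eigenbases of $\bar V$ and $\bar K$, with nonincreasing eigenvalues $v_i$ and $\kappa_j$. Put $u_{ij}=\tilde V_{ii}\tilde K_{jj}$. Hadamard's inequality gives
$$
\Gamma\ge\sum_{i,j}(1+v_i\kappa_j)u_{ij}-\sum_{i,j}\ln u_{ij}-pd .
$$
The product form of $u_{ij}$ gives
$$
\sum_{i,j}\ln u_{ij}=q\sum_{i\le q}\ln u_{ii}+\sum_{i\le q<j}\ln u_{ij}.
$$
Apply $hu-n\ln u\ge n+n\ln(h/n)$ with $n=q$ to the diagonal terms, and with $n=1$ to the terms with $j>q$. Dropping the other nonnegative terms, we obtain
$$
\Gamma\ge q\sum_{i\le q}\ln(1+v_i\kappa_i)-q^2\ln q .
$$

Let $b_i$ and $m_i$ be the singular values of $\tilde B$ and $\tilde\Theta$. By (F2),
$$
\sum_i\ln(1+m_i^2)\le\sum_i\ln(1+v_i\kappa_i)+\sum_i\ln(1+b_i^2).
$$
Also $q\ln(1+b_i^2)\le b_i^2+q\ln q$. Consequently,
$$
\|\tilde B\|_F^2+\Gamma\ge q\sum_i\ln(1+m_i^2)-2q^2\ln q .
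$$

Set $\Delta=\|Z-\tilde\Theta\|_F$. The function $\ln(1+s^2)$ is $1$-Lipschitz, and $\sum_i|s_i-m_i|\le\sqrt q\,\Delta$ by (F1). Comparison with (12) gives $\Delta^2-q^{3/2}\Delta\le2q^2\ln q+q+1$. Hence
$$
\Delta^2\le q^3+4q^2\ln q+2q+2\le5q^3 .
$$
Finally, $\operatorname{rank}\tilde\Theta\le r$ forces $\Delta\ge s_{r+1}$. Lemma 9 gives the probability bound. ∎

### B.8 Theorem 8

*Statement 1.* An invertible change of outputs $L$ sends $(T,R,U,V)$ to $(LT,LRL^\top,LUL^\top,LVL^\top)$. It adds the same constant to (2) and to $N\ln|R/N|$. It also preserves $\ell_i$, $Q_i$ and the relations (6). We may therefore choose output coordinates freely.

Let $t$ minimize $F_N$, and note that $t_i=0$ whenever $\ell_i=0$. Take $R=I$, so that $T=\sum_i\sqrt{\ell_i}P_iQ_i^\top$, and put $u_i=1+\ell_i/(1+t_i^2)$. The matrix $U$ in (6) has eigenvalue $u_i/N$ on $P_i$ and $1/N$ on the orthogonal complement. Then $Z=\sum_i\sqrt{N\ell_i/u_i}\,P_iQ_i^\top$ and (3) holds. Since
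$$
\frac N{u_i}+\frac{N\ell_i}{u_i(1+t_i^2)}=N,
$$
the value of (2) is $Np+N\ln|R/N|+F_N(t)$.

Conversely, a minimizer of (2) exists. This follows because $N\ln|U|+\operatorname{tr}(U^{-1}R)$ has compact sublevel sets and $\mathcal L\ge\ln(1+\operatorname{tr}\Sigma)$. Choose coordinates in which the minimizer has $U=I$. By Theorem 1, (3) holds for some $t$ and some SVD $T=\sum_i\zeta_iP_iQ_i^\top$. Differentiating (2) along $U=e^{-2\epsilon H}$, with $H$ symmetric and $\Sigma$ fixed, gives
$$
R=NI-\sum_i\frac{\zeta_i^2}{1+t_i^2}P_iP_i^\top .
$$
Write $RP_i=(N/u_i)P_i$. Then $Q_i$ is an eigenvector of $T^\top R^{-1}T$ with eigenvalue $\ell_i'=\zeta_i^2u_i/N$, and $u_i=1+\ell_i'/(1+t_i^2)$. The $\ell_i'$ are a permutation of the $\ell_i$, and we relabel so that they agree.

These identities give (6). They also show that (2) equals
$$
Np+\sum_{i,j}\ln(1+t_it_j)=Np+N\ln|R/N|+F_N(t).
$$
By the first part, $t$ must minimize $F_N$. The mixed derivative of $\ln(1+\ell b)$ in $(\ell,b)$ is positive. So if $\ell_i>\ell_j$ and $t_i<t_j$, exchanging $t_i$ and $t_j$ would decrease $F_N$. Thus $t$ is nonincreasing after relabeling among equal $\ell_i$.

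*Statement 2.* Let $k=\hat r$ and $i\le k$. Put $u=t_i^2$ and $\omega=\ell_iu/(1+\ell_i+u)$. For $F_N$, the analogues of (7) and (8) are
$$
W_i=\frac{N\omega}{1+u},\qquad N\ln(1+\omega)\ge\ln(1+u)+2\sum_{j\le k,\ j\ne i}\ln(1+t_it_j). \tag{13}
$$
Since $W_i\ge w_i$, the first relation gives $u\le(N-1)\ell_i-1$, with equality if $k=1$. If $(N-1)\ell_1>1$, a small positive $t_1$ improves on $t=0$. This proves the claims for $k\le1$.

Let $k\ge2$. Theorem 2, applied with the optimal $U$, gives $t_j>1$ for all $j\le k$. We claim that $u^2>1+\ell_i$. Suppose not. Then $\omega\ge u-1$. Since $\ln(1+\omega)/\omega$ is decreasing, (13) implies
$$
\ln(1+u)-\mu w_i+\sum_{j\le k,\ j\ne i}\chi(t_it_j)\le0, \tag{14}
$$
where
$$
\mu=\frac{(u+1)\ln u}{u-1},\qquad \chi(v)=2\ln(1+v)-\frac{\mu v}{1+v}=\frac v{1+v}\big(2\eta(v)-\mu\big).
$$

Put $z=1/t_i\in(0,1)$. The inequality $\ln u/(u-1)\le u^{-1/2}$ gives $\mu w_i\le\ln u+z$. Moreover, $t_i/(1+t_i)\le w_i$. Hence
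$$
\ln(1+u)-\mu w_i\ge\ln(1+z^2)-z,\qquad \chi(t_i)\ge2\ln(1+z)-z>0 .
$$
The second expression for $\chi$ shows that it increases once it is positive, so $\chi(t_it_j)\ge\chi(t_i)$. The sum in (14) is nonempty, so the left side of (14) is at least
$$
\ln(1+z^2)+2\ln(1+z)-2z .
$$
This function vanishes at $0$ and has derivative $2z/(1+z^2)-2z/(1+z)>0$ on $(0,1)$. This contradicts (14) and proves the claim.

With $u=e^{2a}$, the second derivative of $\ln(1+\ell/(1+u))$ in $a$ is
$$
\frac{4\ell u\,(u^2-1-\ell)}{(1+u)^2(1+\ell+u)^2},
$$
which is nonnegative for $a\ge\frac14\ln(1+\ell)$. We conclude as in Theorem 2.

*Statement 3.* Let $U_0$ be the true noise covariance and $\hat U$ the estimate. Let $s_i$ and $\hat s_i$ be the singular values of $U_0^{-1/2}T$ and $\hat U^{-1/2}T$. By (6), $R\preceq N\hat U\preceq R+TT^\top$, and so
$$
\frac{N\ell_i}{1+\ell_i}\le\hat s_i^2\le N\ell_i .
$$
The matrix $R$ is Wishart with $N-d$ degrees of freedom and scale $U_0$. Bernstein's inequality gives
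$$
\|U_0^{-1/2}RU_0^{-1/2}/N-I\|\le N^{-1/3}
$$
outside an event of probability $O(e^{-cN^{1/3}})$. When this bound holds, $N\ell_i=s_i^2(1+O(N^{-1/3}))$. If also $\|\Xi\|\le\ln N$, then (11) holds with $\hat s_i$ in place of $s_i$.

The fitted $\Sigma$ minimizes $\mathcal L$ for the data $\hat U^{-1/2}T$, so Theorem 3 and (8)–(10) apply to the $\hat s_i$. The rest of the proof of Theorem 5 uses only these facts, (11) and (F5), and therefore gives (5). ∎
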